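# An Elementary Proof of Safe Navigation with Biased Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent moves in a convex set with convex holes by descending noisy and biased estimates of the gradient of a Rimon–Koditschek potential. The main theorem of Paternain and Ribeiro asserts that the agent never collides and converges almost surely to a point near the minimum of its objective. As printed, that statement is false. We identify the hypotheses it lacks and give a self-contained proof of the full conclusion, for every initial position and every admissible step size. An explicit linear correction of the potential replaces structural stability and Smale's theorem on energy functions. Saddles are excluded by comparing two independent continuations of the trajectory, without any invariant manifold.

## I. Introduction

Artificial potentials reduce navigation among obstacles to gradient descent. Koditschek and Rimon [1] constructed potentials for spherical worlds that are maximal on the boundary and have a single local minimum. Paternain, Koditschek and Ribeiro [2] extended the construction to convex objectives and sufficiently curved convex obstacles. Paternain and Ribeiro [3] then considered an agent whose gradient measurements are noisy and biased. Their main result, Theorem 3 of [3], asserts safety and almost sure convergence to a point near the goal. All comments on [3] refer to the arXiv text of January 2017. We have not consulted the later journal version.

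The proof in [3] has two difficult steps. The first produces an energy function by smoothing the bias and applying structural stability [4] and a theorem of Smale [5]. The second excludes convergence to saddles. It is written for one family of step sizes and relies on a nondegeneracy of the noise that is never assumed.

The usual tools for the second step are the nonconvergence theorems of Pemantle [6], Brandière and Duflo [7], and Raimond and Tarrès [8], who also correct [7]. At a saddle these use invariant manifolds and a Hölder continuous Jacobian, whereas the mean field here is only $C^1$. Qiu, Ma, Milzarek and Zhang [9] allow $C^1$ fields and degenerate noise. However, they need differentiable sample maps and an initial position with a density.

This note proves both steps directly. After fixing the setting (Section II), we state the assumptions and show by examples why those of [3] need repair (Section III). We then prove safety, convergence and saddle avoidance for a generic estimator (Section IV). Finally, we construct the energy function and deduce the theorem (Section V). No result of [1]–[9] is used as an input.

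Several ideas are borrowed. Comparing two trajectories near a saddle appears in the finite time analyses [10], [11]. Combining a uniform escape probability with a zero–one law follows [6], [8]. Our bound on trapped trajectories is a Lyapunov–Perron estimate, a method used pathwise in [9]. Adding a truncated linear function to a potential is a standard device of Morse theory.

## II. Problem Formulation

Let $n\ge2$. The workspace is a compact set $\mathcal X=\{\beta_0\ge0\}\subset\mathbb R^n$, where $\beta_0$ is concave. The obstacles are nonempty sets $\mathcal O_i=\{\beta_i<0\}$, $i=1,\dots,m$, where $\nabla^2\beta_i\succeq\mu^i_{\min}I\succ0$. All the $\beta_i$ are $C^2$. Write $\mathcal F=\mathcal X\setminus\bigcup_i\mathcal O_i$ for the free space, $\beta=\prod_{i=0}^m\beta_i$, and $\mathcal B(c,r)$ for a closed ball. The Jacobian of a field $v$ is $Jv$.

**Assumption 1 (Geometry).** The closures of the obstacles are disjoint and lie in $\{\beta_0>0\}$. The objective $f_0\ge0$ is $C^2$ on $\mathcal X$, with Hessian eigenvalues in $[\lambda_{\min},\lambda_{\max}]$ and $\lambda_{\min}>0$. Its minimizer $x^*$ is interior to $\mathcal F$. For every $i\ge1$ and $x\in\partial\mathcal O_i$,

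$$\frac{\lambda_{\max}}{\lambda_{\min}}\,\frac{\nabla\beta_i(x)^T(x-x^*)}{\|x-x^*\|^2}<\mu^i_{\min}.\tag{1}$$

The Rimon–Koditschek potential of order $k\ge2$ is $\varphi_k=f_0/(f_0^k+\beta)^{1/k}$. With $S_k=(f_0^k+\beta)^{1+1/k}>0$, its gradient satisfies

$$S_k\nabla\varphi_k=\beta\nabla f_0-\tfrac1k f_0\nabla\beta.\tag{2}$$

Starting from $x_0\in\mathcal F$, the agent moves according to

$$x_{t+1}=x_t-\varepsilon_t\,\hat g(x_t,\theta_t).\tag{3}$$

The sigma algebra $\mathcal G_t$ contains the information available before the measurement $\theta_t$. Thus $x_t$ is $\mathcal G_t$-measurable and $\theta_t$ is $\mathcal G_{t+1}$-measurable.

**Assumption 2 (Step size).** The sequence $\varepsilon_t$ is positive and decreasing, with $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$.

## III. Sensor Model

### A. General Model Assumptions

There is one estimator for each $k$. The step size and all quantities in the next assumption may depend on $k$.

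**Assumption 3 (Estimator).**

(a) **Bounded.** $\|\hat g(x,\theta)\|\le B$ for all $x\in\mathcal F$ and all $\theta$.

(b) **Repelled by the obstacles.** For each $i\ge1$ there is $\gamma_i>0$ such that $-\hat g(x,\theta)^T\nabla\beta_i(x)>0$ whenever $\operatorname{dist}(x,\mathcal O_i)<\gamma_i$.

(c) **Biased.** There are a positive $C^1$ function $\alpha$ and a measurable field $b_k$ such that

$$\mathbb E[\hat g(x_t,\theta_t)\mid\mathcal G_t]=h(x_t),\qquad h=\alpha\,(\nabla\varphi_k+b_k).$$

(d) **Outer wall.** $x-\varepsilon_0\hat g(x,\theta)\in\mathcal X$ for all $x\in\mathcal F$ and all $\theta$.

Fix $D>0$ small enough that the boundary layer $\mathcal C=\{x\in\mathcal F:\min_{0\le i\le m}\beta_i(x)\le D\}$ does not contain $x^*$. The part of this layer where the bias prevents descent is

$$\mathcal U_k=\{x\in\mathcal C:\nabla\varphi_k^T(\nabla\varphi_k+b_k)\le0\}.$$

For a critical point $c\in\mathcal C$ of $\varphi_k$, let $\sigma_c$ be the smallest modulus of an eigenvalue of $\nabla^2\varphi_k(c)$. Appendix B shows that $\sigma_c>0$ for large $k$. It also defines a threshold $\eta_k>0$ that depends only on $\varphi_k$ and $\mathcal C$.

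**Assumption 4 (Bias).**

(a) **Dependence on $k$.** As $k\to\infty$, the scaled bias $\tilde b_k=S_kb_k$ tends to zero uniformly on $\mathcal F\setminus\mathcal C$, and in $C^1$ on a fixed neighborhood of $x^*$.

(b) **Regularity.** For large $k$, the bias is $C^1$ on $\mathcal C$ and there is $\rho\in(0,\eta_k]$ such that $\|b_k\|\le\rho$ on $\mathcal U_k$ and $\|Jb_k\|\le\sigma_c/4$ on each ball $\mathcal B(c,40\rho/\sigma_c)$.

The bounds in (b) hold whenever the $C^1$ norm of $b_k$ is small enough on $\mathcal U_k$ and on a given neighborhood of the saddles.

**Assumption 5 (Noise).** Let $e_t=\hat g(x_t,\theta_t)-h(x_t)$. Each zero of $h$ in $\mathcal C$ has a neighborhood and a constant $\nu>0$ such that, when $x_t$ is in that neighborhood,

$$\mathbb E[\operatorname{dist}(e_t,\Lambda)^2\mid\mathcal G_t]\ge\nu\quad\text{for every line }\Lambda\text{ through the origin.}$$

A conditional covariance of at least $\nu I$ suffices. The proof uses only one line per zero, namely its stable direction.

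### B. Comparison with the Original Assumptions

Assumptions 3(d) and 5 do not appear in [3]. Up to null sets, 3(d) is necessary for the first step to be safe from every initial position. By Taylor's formula it holds for small $\varepsilon_0$ if $-\hat g^T\nabla\beta_0$ has a positive lower bound near $\partial\mathcal X$.

Assumption 4 is the bias hypothesis in the form used in the proof of Lemma 5 of [3]. The printed hypothesis bounds only values of the bias: pointwise as $k\to\infty$, and on $\mathcal U_k$ by an unspecified threshold that depends on $\varphi_k$. That proof uses uniform convergence, $C^1$ convergence near $x^*$, and $C^1$ smallness on neighborhoods of the saddles.

Our $\eta_k$ and $\sigma_c/4$ take the place of the unspecified threshold. We read "differentiable" as $C^1$ and include the outer wall in the boundary layer. We do not need the rate $1/k$, the vanishing of $b_k$ on $\partial\mathcal F$, or its piecewise differentiability elsewhere, all of which [3] assumes.

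The following examples satisfy the printed hypotheses of [3], with $O(1/k)$ read as an upper bound, and violate its conclusion. In the plane take

$$f_0=\|x\|^2,\qquad\beta_0=16-\|x\|^2,\qquad\beta_1=\|x-(2,0)\|^2-1.$$

Assumption 1 holds, and (2) shows that $\nabla\varphi_k$ satisfies 3(b). On the segment from $(3,0)$ to $(4,0)$, the potential equals one at the ends and is smaller in between. By symmetry, a minimizer $c$ on this segment is a critical point.

**Example 1 (Noise is needed).** Take $\hat g=\nabla\varphi_k$ and $x_0=c$. The agent never moves.

**Example 2 (A wall condition is needed).** Take $\hat g=\alpha\nabla\varphi_k$ with constant $\alpha\le1$. At the single point $x_0=(0,4)$, add $\pm(1,0)$ with equal probabilities. The same $B$, $\gamma_1$ and $\varepsilon_0$ serve for all $\alpha$. As $\alpha\to0$ we have $\|x_1\|^2\to16+\varepsilon_0^2$, so the agent leaves $\mathcal X$ when $\alpha$ is small.

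**Example 3 (Pointwise bounds on the bias are insufficient).** Take $\alpha=1$ and $b_k=-\chi\nabla\varphi_k$. Here $\chi$ is a bump function equal to one on a disc of radius $r$ and supported in the doubled disc. Let the errors $e_t$ be independent and uniform on the unit circle, switched off in a thin layer along $\partial\mathcal F$.

Start at the center of the disc, with $\sum\varepsilon_t^2<r^2$. Since $h=0$ on the disc, Doob's maximal inequality shows that the agent stays there with positive probability. It then converges to $x_0-\sum\varepsilon_te_t$, whose law has no atoms. Hence no point is an almost sure limit.

Small discs centered at $c$ or $x^*$ make $b_k$ and $\tilde b_k$ as small as desired, so control of derivatives is needed at both places. Supports that shrink to a point outside $\mathcal C$ without containing it make $b_k$ eventually zero at every fixed point, so uniformity is needed as well.

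## IV. Generic Estimator

We begin with safety. The argument for the obstacles is the one in [3].

**Lemma 1.** *Under Assumptions 2 and 3, if $\varepsilon_0<\min_i\gamma_i/B$, then every segment $[x_t,x_{t+1}]$ lies in $\mathcal F$.*

*Proof.* Let $x\in\mathcal F$ and $y=x-\varepsilon\hat g(x,\theta)$ with $0\le\varepsilon\le\varepsilon_0$. Convexity and 3(d) give $y\in\mathcal X$. If $\operatorname{dist}(x,\mathcal O_i)\ge\gamma_i$, the step is too short to reach $\mathcal O_i$. Otherwise, convexity and 3(b) give $\beta_i(y)\ge\beta_i(x)-\varepsilon\hat g^T\nabla\beta_i(x)\ge0$. ∎

Let $Z$ be a finite set of zeros of $h$. Call $V\in C^2(\mathcal F)$ an *energy function* for $(h,Z)$ if, for every $r>0$,

$$\inf\{\nabla V(x)^Th(x):x\in\mathcal F,\ \operatorname{dist}(x,Z)\ge r\}>0.\tag{4}$$

The classical descent argument of stochastic approximation turns such a function into convergence.

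**Lemma 2.** *Under the hypotheses of Lemma 1, if $(h,Z)$ has an energy function, then $x_t$ converges almost surely to a point of $Z$.*

*Proof.* Let $L$ bound $\|\nabla^2V\|$ on $\mathcal F$, and put $W=\nabla V^Th\ge0$. Taylor's formula on $[x_t,x_{t+1}]$ gives

$$\varepsilon_t\,\mathbb E W(x_t)\le\mathbb EV(x_t)-\mathbb EV(x_{t+1})+\tfrac12LB^2\varepsilon_t^2.$$

Since $V$ is bounded, $\sum_t\varepsilon_tW(x_t)<\infty$ almost surely. Fix such a path and $r>0$, and let $I=\{t:\operatorname{dist}(x_t,Z)\ge r\}$. By (4), $\sum_{t\in I}\varepsilon_t<\infty$, so infinitely many times lie outside $I$. If $s$ is the last of these before $t$, then

$$\operatorname{dist}(x_t,Z)\le r+B\varepsilon_s+B\sum_{j\in I,\,j>s}\varepsilon_j.$$

The right side tends to $r$ as $t\to\infty$. Since $r$ is arbitrary, $\operatorname{dist}(x_t,Z)\to0$. As $Z$ is finite and the steps tend to zero, $x_t$ converges. ∎

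It remains to exclude the unstable points of $Z$. The next lemma applies to any recursion of the form (3).

**Lemma 3.** *Let Assumption 2 hold, with $\|\hat g\|\le B$ and $\mathbb E[\hat g(x_t,\theta_t)\mid\mathcal G_t]=h(x_t)$. Suppose that $h$ is $C^1$ near $z$, and that $A=Jh(z)$ has an eigenvalue with negative real part and none on the imaginary axis. Let $E^{\rm s}$ be the invariant subspace of the eigenvalues with positive real part. If $\mathbb E[\operatorname{dist}(e_t,E^{\rm s})^2\mid\mathcal G_t]\ge\nu>0$ whenever $x_t$ is near $z$, then $\mathbb P(x_t\to z)=0$.*

*Proof.* See Appendix A. ∎

The idea is to run two independent continuations of the same past. Their difference starts at zero and obeys an almost linear recursion. The noise makes an indefinite quadratic form of this difference grow in mean, yet the form returns to zero if both continuations converge to $z$.

## V. Biased Estimator

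The bias displaces the equilibria, so $\varphi_k$ itself need not be an energy function. The defect is confined to small balls around the critical points. In each ball, a linear term moves the critical point onto the displaced equilibrium.

**Lemma 4.** *Let Assumptions 1, 3(c) and 4 hold, and let $\delta>0$. For all large $k$, the zero set $Z$ of $h$ is finite and $(h,Z)$ has an energy function. One zero $\bar x$ satisfies $\|\bar x-x^*\|<\delta$. All other zeros are interior to $\mathcal C$. At each of them, $Jh$ has one eigenvalue with positive real part and $n-1$ with negative real part.*

*Proof.* See Appendix B. ∎

The main result now follows.

**Theorem 1.** *Let Assumptions 1–5 hold, with $\varepsilon_0<\min_i\gamma_i/B$. For every $\delta>0$ there is $K$ such that, for each $k>K$, there is a point $\bar x$ with $\|\bar x-x^*\|<\delta$ and the following property. From every $x_0\in\mathcal F$, the sequence (3) remains in $\mathcal F$ and*

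$$\lim_{t\to\infty}x_t=\bar x\quad\text{almost surely.}$$

*If $f_0(x^*)=0$ and $b_k(x^*)=0$, then $\bar x=x^*$.*

*Proof.* Lemma 1 gives safety. By Lemmas 4 and 2, the sequence converges almost surely to a point of $Z$. At each $z\in Z\setminus\{\bar x\}$ the space $E^{\rm s}$ is a line, so Assumption 5 and Lemma 3 exclude $z$. If $f_0(x^*)=0$ and $b_k(x^*)=0$, then (2) gives $h(x^*)=0$. Since $x^*\notin\mathcal C$, it follows that $x^*=\bar x$. ∎

Taking $b_k=0$ gives the corrected form of the unbiased result, Theorem 2 of [3]. Without Assumption 5, the proof still gives safety and convergence to one of finitely many equilibria.

## VI. Conclusions

Once its hypotheses are repaired, the navigation theorem of [3] follows from calculus, the contraction principle and textbook martingale facts. The bias is absorbed by a linear term at each critical point. Saddle avoidance needs only a $C^1$ mean field and noise transverse to the stable direction, and it holds for every step size in Assumption 2.

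## Appendix

### A. Proof of Lemma 3

We use two facts from [12, Chapter 14 and its exercises].

- *Azuma–Hoeffding inequality.* A real martingale $M$ that starts at zero and has increments bounded by constants $c_t$ satisfies $\mathbb P(\sup_t|M_t|>u)\le2\exp(-u^2/(2\sum c_t^2))$.
- *Lévy's zero–one law.* If an event $\Gamma$ is determined by $(x_t)_{t\ge0}$, then $\mathbb P(\Gamma\mid x_0,\dots,x_T)\to\mathbf 1_\Gamma$ almost surely.

**Setup.** The error $e_t$ is a function of $x_t$ and $x_{t+1}$. By the tower property we may therefore take $\mathcal G_t=\sigma(x_0,\dots,x_t)$.

A linear change of coordinates affects only the constants $B$ and $\nu$. Using a real Jordan basis with small nilpotent part, we may assume that $\mathbb R^n=E^{\rm s}\oplus E^{\rm u}$ is an orthogonal $A$-invariant splitting and that, for some $\lambda>0$,

$$v^TAv\ge2\lambda\|v\|^2\ \text{ on }E^{\rm s},\qquad v^TAv\le-2\lambda\|v\|^2\ \text{ on }E^{\rm u}.$$

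Put $\kappa=\nu/(2B^2)$, which we may assume is at most $1/2$, and define

$$Q(y)=\|y^{\rm u}\|^2-\kappa\|y^{\rm s}\|^2.$$

Choose a ball $N$ around $z$ on which the noise bound holds and $\|Jh-A\|\le\kappa\lambda/2$. For any matrix $A'$ with $\|A'-A\|\le\kappa\lambda/2$, expanding $Q$ gives

$$Q(y-\varepsilon A'y)-Q(y)\ge\varepsilon\,(3\kappa\lambda-\varepsilon\|A'\|^2)\,\|y\|^2.\tag{5}$$

Take $T$ so large that, for $t\ge T$, the right side is nonnegative at $\varepsilon=\varepsilon_t$ and

$$\|(I-\varepsilon_tA)v\|\le(1-\lambda\varepsilon_t)\|v\|\ \text{ on }E^{\rm s},\qquad\|(I-\varepsilon_tA)v\|\ge(1+\lambda\varepsilon_t)\|v\|\ \text{ on }E^{\rm u}.\tag{6}$$

Let $\Gamma_T$ be the event that $x_t\in N$ for all $t\ge T$ and $x_t\to z$. Condition on $\mathcal G_T$ and draw two independent continuations $x_t,x_t'$ from the conditional law. Until the last paragraph of the proof, probabilities refer to this pair. The event $\Gamma$ that both belong to $\Gamma_T$ has probability $p^2$, where $p=\mathbb P(\Gamma_T\mid\mathcal G_T)$.

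Put $y_t=x_t-x_t'$, $\xi_t=e_t-e_t'$ and $\ell^2=\sum_{t\ge T}\varepsilon_t^2$. While both continuations are in $N$,

$$y_{t+1}=y_t-\varepsilon_t(A_ty_t+\xi_t),\qquad y_T=0,\tag{7}$$

where $A_t=\int_0^1Jh(x_t'+uy_t)\,du$ is within $\kappa\lambda/2$ of $A$.

**Trapped continuations stay close.** Let $M_t=\sum_{T\le j<t}\varepsilon_j\xi_j$. Write $M^*=\sup_t\|M_t\|$, which is almost surely finite, and $y^*=\sup_t\|y_t\|$. On $\Gamma$, the sequence $w_t=y_t+M_t$ is bounded, starts at zero and satisfies

$$w_{t+1}=(I-\varepsilon_tA)w_t+\varepsilon_t\,[AM_t-(A_t-A)y_t].$$

The bracket has norm at most $\lambda R$, where $R=\|A\|M^*/\lambda+y^*/4$. By (6),

$$\|w^{\rm s}_{t+1}\|-R\le(1-\lambda\varepsilon_t)(\|w^{\rm s}_t\|-R),\qquad\|w^{\rm u}_{t+1}\|-R\ge(1+\lambda\varepsilon_t)(\|w^{\rm u}_t\|-R).$$

The first inequality gives $\|w_t^{\rm s}\|\le R$ by induction. The second gives $\|w_t^{\rm u}\|\le R$, because any excess would grow without bound as $\sum\varepsilon_t=\infty$. Hence $y^*\le M^*+2R$, that is, $y^*\le CM^*$ with $C=2+4\|A\|/\lambda$.

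Since $\|\xi_t\|\le4B$, the Azuma–Hoeffding inequality in each coordinate yields, for every $a>0$,

$$\mathbb P(\Gamma,\ y^*>a\ell)\le2n\exp\!\Big(-\frac{a^2}{32nB^2C^2}\Big).\tag{8}$$

**The noise separates them.** Let $\tau$ be the first time $t\ge T$ at which a continuation is outside $N$ or $\|y_t\|>a\ell$. For $t<\tau$, the errors $e_t,e_t'$ are conditionally independent and centered. The conditional mean of $Q(\xi_t)$ is therefore at least $2(\nu-\kappa B^2)=\nu$. By (5) and (7),

$$Y_t=Q(y_{t\wedge\tau})-\nu\sum_{T\le j<t\wedge\tau}\varepsilon_j^2$$

is a submartingale with $Y_T=0$.

Each step changes $y_t$ by at most $2B\ell$, so $Y_t$ is bounded and $Y_t\le(a+2B)^2\ell^2$. Let $p'=\mathbb P(\Gamma,\ y^*\le a\ell)$. On this event $\tau=\infty$ and $y_t\to0$, so $Y_t\to-\nu\ell^2$. The reverse Fatou lemma gives $0\le-\nu p'+(a+2B)^2(1-p')$. Solving for $p'$ and adding (8),

$$p^2\le1-\frac{\nu}{\nu+(a+2B)^2}+2n\exp\!\Big(-\frac{a^2}{32nB^2C^2}\Big).$$

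**Conclusion.** Fix $a$ so large that the right side is less than one. This bound depends neither on $T$ nor on the past. Thus there is $p_0<1$ such that, for each fixed $s$ and all large $T$,

$$\mathbb P(\Gamma_s\mid\mathcal G_T)\le\mathbb P(\Gamma_T\mid\mathcal G_T)\le p_0.$$

Lévy's law forces $\mathbb P(\Gamma_s)=0$. Finally, $\{x_t\to z\}=\bigcup_s\Gamma_s$. ∎

### B. Proof of Lemma 4

We first describe the critical points near the boundary. This fact is due to [2], and we include a short proof.

**Lemma 5.** *Under Assumption 1 and for large $k$, every critical point of $\varphi_k$ in $\mathcal C$ is interior to $\mathcal C$. Its Hessian has one positive and $n-1$ negative eigenvalues.*

*Proof.* Neither $f_0$ nor $\nabla f_0$ vanishes on $\mathcal C$, and convexity gives $\nabla\beta\ne0$ on $\partial\mathcal F$. By (2), a critical point in $\mathcal C$ has $\beta>0$ and $\nabla f_0=\omega\nabla\beta$, where $\omega=f_0/(k\beta)$. Differentiating $\nabla f_0-\omega\nabla\beta$ shows that the Hessian there is a positive multiple of

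$$\nabla^2f_0-\omega\nabla^2\beta+\Big(1-\frac1k\Big)\frac\omega\beta\,\nabla\beta\,\nabla\beta^T.\tag{9}$$

By compactness, it suffices to prove the claim eventually along any sequence of such points $c_k\to c$ with $k\to\infty$. By (2), $\beta_i(c)=0$ for some $i$, so $c_k$ is eventually interior to $\mathcal C$. Also $\omega=\|\nabla f_0\|/\|\nabla\beta\|$ has a positive limit $\omega_\infty$. Hence $\nabla f_0(c)=\zeta\nabla\beta_i(c)$, with $\zeta=\omega_\infty\prod_{j\ne i}\beta_j(c)>0$. Strong convexity gives

$$\zeta\,\nabla\beta_i(c)^T(c-x^*)\ge\lambda_{\min}\|c-x^*\|^2.$$

This excludes $i=0$, because $\beta_0$ is concave. Together with (1), it gives $\zeta\mu^i_{\min}>\lambda_{\max}$.

On the hyperplane orthogonal to $\nabla\beta(c_k)$, the form (9) converges to the restriction of $\nabla^2f_0(c)-\zeta\nabla^2\beta_i(c)$, which is negative definite. In the direction $\nabla\beta(c_k)$ it tends to $+\infty$, since $\beta(c_k)\to0$. ∎

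The next lemma is the linear correction.

**Lemma 6.** *Let $H$ be a matrix with $\|Hy\|\ge\sigma\|y\|$ for all $y$, where $\sigma>0$. On $\mathcal B(c,2r)$, let $P$ be a $C^2$ function and $q$ a $C^1$ field such that*

$$\|\nabla^2P-H\|\le\frac\sigma4,\qquad\|Jq\|\le\frac\sigma4,\qquad\|\nabla P(c)\|+\|q(c)\|\le\frac{\sigma r}{20}.$$

*Then $v=\nabla P+q$ has a zero $z\in\mathcal B(c,r/10)$. Moreover, there is a $C^2$ function $\tilde P$, equal to $P$ near the boundary of $\mathcal B(c,2r)$, such that $\nabla\tilde P^Tv>0$ on $\mathcal B(c,2r)\setminus\{z\}$.*

*Proof.* The map $x\mapsto x-H^{-1}v(x)$ is $\frac12$-Lipschitz and moves $c$ by at most $r/20$. It therefore has a fixed point $z\in\mathcal B(c,r/10)$, and $\|q(z)\|\le3\sigma r/40$.

Take a smooth $\chi$ with values in $[0,1]$ that equals one on $\mathcal B(c,r)$, is supported in the interior of $\mathcal B(c,2r)$, and satisfies $\|\nabla\chi\|\le2/r$. Define

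$$\tilde P(x)=P(x)+\chi(x)\,q(z)^T(x-c).$$

Two vectors that lie within $0.7\|u\|$ of a vector $u\ne0$ have positive inner product, since each makes an angle smaller than $\pi/4$ with $u$. We apply this to $v(x)$ and $\nabla\tilde P(x)$.

If $\|x-c\|\le r$, take $u=H(x-z)$. Both $\nabla\tilde P(x)=\nabla P(x)-\nabla P(z)$ and $v(x)=v(x)-v(z)$ lie within $\|u\|/2$ of $u$.

If $r\le\|x-c\|\le2r$, take $u=H(x-c)$, so that $\|u\|\ge\sigma r$. Since $\|\nabla\tilde P-\nabla P\|\le5\|q(z)\|$,

$$\|v-u\|\le\Big(\frac1{20}+\frac12\Big)\|u\|,\qquad\|\nabla\tilde P-u\|\le\Big(\frac1{20}+\frac14+\frac38\Big)\|u\|.$$

Both factors are smaller than $0.7$. ∎

To prove Lemma 4, we set $V=\varphi_k$ except in finitely many disjoint balls.

**Near the goal.** Let $H=\nabla^2f_0(x^*)$ and $\sigma=\lambda_{\min}$. Fix $r<\delta$, independent of $k$, such that $\mathcal B(x^*,2r)$ lies in $\mathcal F\setminus\mathcal C$ and in the neighborhood of Assumption 4(a), and such that $\|\nabla^2f_0-H\|\le\sigma/8$ on it. Put

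$$P=f_0\,\beta^{-1/k},\qquad q=\beta^{-1-1/k}\,\tilde b_k,\qquad G(u)=u\,(1+|u|^k)^{-1/k}.$$

Then $\varphi_k=G\circ P$, where $G$ is $C^2$ with $G'>0$. By (2), $h$ is a positive multiple of $\nabla P+q$. As $k\to\infty$, we have $P\to f_0$ in $C^2$ and $q\to0$ in $C^1$ on the ball. Lemma 6 therefore applies with center $x^*$ for large $k$. Call the resulting zero $\bar x$, and set $V=G\circ\tilde P$ on this ball.

**Away from the goal and the boundary.** On the rest of $\mathcal F\setminus\mathcal C$, both $S_k\nabla\varphi_k$ and $S_k(\nabla\varphi_k+b_k)$ converge uniformly to $\beta\nabla f_0$, which is bounded away from zero there. For each large $k$, the product $\nabla\varphi_k^Th$ thus has a positive lower bound on this region.

**In the boundary layer.** Fix a large $k$. By Lemma 5, the critical points $c\in\mathcal C$ are nondegenerate, hence finite in number. Choose $R>0$ such that the balls $\mathcal B(c,R)$ are disjoint, lie in the interior of $\mathcal C$, and satisfy $\|\nabla^2\varphi_k-\nabla^2\varphi_k(c)\|\le\sigma_c/4$.

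Define $\eta_k$ to be any positive number smaller than every $\sigma_cR/40$ and smaller than the infimum of $\|\nabla\varphi_k\|$ on $\mathcal C\setminus\bigcup_c\mathcal B(c,R)$. This choice does not involve the estimator.

Let $\rho$ be as in Assumption 4(b), and put $r_c=20\rho/\sigma_c<R/2$. On $\mathcal U_k$, the Cauchy–Schwarz inequality gives $\|\nabla\varphi_k\|\le\|b_k\|\le\rho$. Each $x\in\mathcal U_k$ therefore lies in some $\mathcal B(c,R)$. There $\|\nabla\varphi_k(x)\|\ge\frac34\sigma_c\|x-c\|$, so $x\in\mathcal B(c,r_c)$. It follows that $\nabla\varphi_k^Th>0$ on $\mathcal C\setminus\bigcup_c\mathcal B(c,r_c)$.

Since $c\in\mathcal U_k$, we have $\|b_k(c)\|\le\rho=\sigma_cr_c/20$. Apply Lemma 6 on $\mathcal B(c,2r_c)$ with $P=\varphi_k$, $q=b_k$ and $H=\nabla^2\varphi_k(c)$, and set $V=\tilde P$ there.

At the resulting zero $z$, we have $Jh(z)=\alpha(z)(H+E)$ with $\|E\|\le\sigma_c/2$. Since $H$ is symmetric, $\|(H-\mathrm iu I)y\|\ge\sigma_c\|y\|$ for all real $u$ and complex $y$. Hence $H+sE$ has no eigenvalue on the imaginary axis for $0\le s\le1$. By continuity, $Jh(z)$ has the same number of eigenvalues in each half plane as $H$, and Lemma 5 gives these numbers.

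**Conclusion.** The function $V$ is $C^2$ because it agrees with $\varphi_k$ near the boundary of each ball. Let $Z$ be the set of zeros found above. On the compact set $\mathcal C\cup\mathcal B(x^*,2r)$, the product $\nabla V^Th$ is continuous, and it is positive off $Z$. On the rest of $\mathcal F$ it has a positive lower bound. This proves (4) and shows that $h$ has no other zeros. ∎
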